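# High-Dimensional Expected Shortfall Regression without Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected shortfall regression describes how the tail average of a response varies with covariates. Its high-dimensional theory assumes a conditional density that is smooth and bounded away from zero at the quantile. We remove this assumption and determine the consequences. Let $s$ be the sparsity, let $r=\{s\log(p)/n\}^{1/2}$, and let $\alpha\in[0,1]$ be an averaged Hölder exponent of the conditional quantile function. Existing theory has $\alpha=1$, whereas $\alpha=0$ holds for every error with a finite mean. We propose a minimum distance estimator that attains the minimax rate $r$ for every $\alpha$ once $n\gtrsim s\log p$. Convex programs attain this rate when $\alpha\ge1/3$, and otherwise attain $r^{3(1+\alpha)/4}$ up to a logarithm. A statistical query lower bound matches this exponent. The debiased estimator of one coefficient remains asymptotically normal when the quantile sparsity $s_q$ satisfies $s_q\log p=o(n^{\alpha/(1+\alpha)})$, and no estimator is uniformly root-$n$ consistent beyond this order.

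## 1 Introduction

Many outcomes whose tails are of interest do not have a regular distribution. Laboratory measurements pile up at detection limits, insurance claims pile up at policy limits, and biomarkers often split a population into well-separated groups. Serum cotinine, analyzed by Zhang, He, Tan and Zhou (2025), is an example: it is very low in most people and far higher in active smokers. At a level that falls between two such groups the quantile is poorly determined, although the average beyond it may be stable.

That average is the expected shortfall (ES). For a random variable $Z$ with quantile function $Q_u(Z)=\inf\{z:P(Z\le z)\ge u\}$, the lower ES at level $\tau$ is
$$\mathcal S_\tau(Z)=\frac1\tau\int_0^\tau Q_u(Z)\,du .$$

Regression methods for the ES estimate the conditional quantile along the way, either jointly (Fissler and Ziegel, 2016; Dimitriadis and Bayer, 2019) or in a first step (Barendse, 2020; He, Tan and Zhou, 2023). For sparse models, Zhang et al. (2025) show that a two-step lasso has error of order $r=\{s\log(p)/n\}^{1/2}$ when $n\gtrsim s^2\log p$. They also prove asymptotic normality of a debiased estimator when $s\log p=o(n^{1/2})$. Related work covers time series (Barendse, 2023), heavy tails (Wu et al., 2025) and streaming data (Rao et al., 2026; Wang et al., 2026).

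To our knowledge, all the rates and limit theorems in this line of work use a conditional density bounded away from zero. Without covariates, the ES is known to tolerate irregular quantiles (Zwingmann and Holzmann, 2016; Bartl and Eckstein, 2024). Weaker margin conditions have also been used for the quantile loss (Steinwart and Christmann, 2011; Alquier, Cottet and Lecué, 2019) and for learning with the ES as the objective (Mulumudi et al., 2026). These results do not say what an irregular high-dimensional quantile costs in ES regression.

In this article we determine that cost. We measure regularity by an exponent $\alpha\in[0,1]$, defined in (2.3). None of our estimators needs to know $\alpha$ or the sparsity. The table summarizes the results, with $s_q$ the sparsity of the quantile coefficients.

| | Zhang et al. (2025) | This article |
|---|---|---|
| Conditional law | smooth density, bounded below (so $\alpha=1$) | any $\alpha\in[0,1]$, no density needed |
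| Error of order $r$ | if $n\gtrsim s^2\log p$ | if $n\gtrsim s\log p$, for every $\alpha$; minimax |
| Rate of convex programs | $r$ | $r$ if $\alpha\ge1/3$; otherwise $r^{3(1+\alpha)/4}(\log n)^{1/4}$ |
| Quantile sparsity for normality | $s_q\log p=o(n^{1/2})$ | $s_q\log p=o(n^{\alpha/(1+\alpha)})$; sharp |

Regularity of the quantile is thus unnecessary for estimating the coefficient vector, but necessary for root-$n$ inference. In the statistical query model it is also necessary for computing an optimal estimator efficiently, and the critical exponent is $1/3$.

## 2 Preliminaries

We observe independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$, where $p\ge2$ and the first coordinate $X_1$ equals one. For a fixed $\tau\in(0,1)$ we assume the joint model
$$Q_\tau(Y|X)=X^\top\beta^*,\qquad \mathcal S_\tau(Y|X)=X^\top\theta^*. \tag{2.1}$$
Let $\varepsilon=Y-X^\top\beta^*$, $\varepsilon_-=\min(\varepsilon,0)$ and $\rho_\tau(t)=t\{\tau-1(t<0)\}$. For a candidate quantile function $g$, the adjusted response is
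$$Z(g)=\min\{Y-g(X),0\}+\tau g(X)=\tau Y-\rho_\tau\{Y-g(X)\}.$$
We write $Z(\beta)$ when $g(x)=x^\top\beta$. For any conditional law, $\int_0^\tau Q_u(\varepsilon|X)\,du=E(\varepsilon_-|X)$. Hence
$$\tau X^\top(\theta^*-\beta^*)=E(\varepsilon_-|X),\qquad e:=Z(\beta^*)-\tau X^\top\theta^*=\varepsilon_--E(\varepsilon_-|X). \tag{2.2}$$

In place of a density we use the mean interquantile spread $\varpi$. For some $L>0$ and $0<u_0<\min(\tau,1-\tau)$, we require
$$\varpi(u):=E\{Q_{\tau+u}(Y|X)-Q_{\tau-u}(Y|X)\}\le Lu^\alpha,\qquad 0<u\le u_0 . \tag{2.3}$$
Three cases show the range of this condition.

- If the conditional density is at least $f_l$ at the quantile and Lipschitz there, as in Zhang et al. (2025), then (2.3) holds with $\alpha=1$ and $L=4/f_l$.
- A density that vanishes like $|t|^b$ at the quantile gives $\alpha=1/(1+b)$.
- Markov's inequality gives $\varpi(u_0)\le E|\varepsilon|/\{\min(\tau,1-\tau)-u_0\}$. So $\alpha=0$ holds for every integrable error, with arbitrary atoms and gaps.

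Let $\Sigma=E(XX^\top)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. We write $E_n$ for the average over the sample in use. The symbol $E$ integrates over a new observation, with all estimators held fixed. For positive integers $s_q\ge\|\beta^*\|_0$ and $s_e\ge\|\theta^*\|_0$, put $s=\max(s_q,s_e)$ and
$$\ell=\{\log(p)/n\}^{1/2},\qquad r_q=s_q^{1/2}\ell,\qquad r_e=s_e^{1/2}\ell,\qquad r=s^{1/2}\ell .$$

## 3 Methodology

### 3.1 Proposed method

For estimation we use three independent subsamples of size $n$, which affects only constants. The first subsample gives the penalized quantile regression estimator of Belloni and Chernozhukov (2011),
$$\hat\beta\in\arg\min_\beta\ E_n\rho_\tau(Y-X^\top\beta)+\lambda_q\|\beta\|_1 .$$
Write $\hat Z=Z(\hat\beta)$. On the second subsample we propose the *minimum distance estimator*
$$\check\theta\in\arg\min_\theta\ \mathcal T(\theta)+3\lambda_d\|\theta\|_0^{1/2},\qquad \mathcal T(\theta)=\max_{v\in\mathbb R^p}\Big[E_n\{\mathrm{sgn}(X^\top v)(\hat Z-\tau X^\top\theta)\}-\lambda_d\|v\|_0^{1/2}\Big].$$
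A minimizer exists, because $\mathcal T$ is nonnegative and is a maximum of finitely many affine functions. Computing it requires a combinatorial search.

We also study two convex estimators. The first is the two-step lasso of Zhang et al. (2025), fitted on the second subsample:
$$\hat\theta\in\arg\min_\theta\ \tfrac12E_n(\hat Z-\tau X^\top\theta)^2+\tau\lambda_e\|\theta\|_1. \tag{3.1}$$
The second uses this ES fit to repair the quantile fit. Let $\hat g(x)$ be the point of $[x^\top\hat\theta-\Lambda,\ x^\top\hat\theta+\Lambda]$ closest to $x^\top\hat\beta$. The *clipped estimator* $\hat\theta^{\rm c}$ solves (3.1) on the third subsample with $Z(\hat g)$ in place of $\hat Z$.

For inference on $\theta_j^*$ we keep the debiased estimator of Zhang et al. (2025). On the sample used in (3.1), let $\hat\gamma$ minimize $\frac12E_n(X_j-X_{-j}^\top\gamma)^2+\lambda_m\|\gamma\|_1$, and set
$$\hat\omega=X_j-X_{-j}^\top\hat\gamma,\qquad \hat\sigma_\omega^2=E_n(X_j\hat\omega),\qquad \tilde\theta_j=\hat\theta_j+\frac{E_n\{\hat\omega(\hat Z-\tau X^\top\hat\theta)\}}{\tau\hat\sigma_\omega^2}.$$
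The standard error is $\hat\sigma_{\rm s}/(n^{1/2}\tau\hat\sigma_\omega^2)$, where $\hat\sigma_{\rm s}^2=E_n\{\hat\omega^2(\hat Z-\tau X^\top\hat\theta)^2\}$. The resulting Wald interval does not require sample splitting.

### 3.2 Motivations for the proposed method

Neyman orthogonality is a statement about derivatives at $\beta^*$. When $\alpha=0$, the estimator $\hat\beta$ need not be consistent, so we use a global identity instead. Let $D_g=g(X)-X^\top\beta^*$. The map $t\mapsto\rho_\tau(\varepsilon-t)$ has derivative $1(\varepsilon\le t)-\tau$ almost everywhere. Therefore $|Z(g)-Z(\beta^*)|\le|D_g|$ and
$$E\{Z(g)|X\}=\tau X^\top\theta^*-R_g,\qquad R_g=\int_0^{D_g}\{F_{\varepsilon|X}(t)-\tau\}\,dt\in[0,|D_g|]. \tag{3.2}$$
The bias $R_g$ is exactly the conditional excess quantile loss. This is the variational formula of Rockafellar and Uryasev (2002); its sign is also exploited by Dorn, Guo and Kallus (2025).

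Quantile regression makes $ER_{\hat\beta}$ small even when $\hat\beta$ is far from $\beta^*$. The second step is therefore a linear regression whose misspecification is small in $L_1$. Least squares multiplies this misspecification by $X^\top v$, which can be large on the rare event that carries the bias. Bounded instruments $\mathrm{sgn}(X^\top v)$ avoid the loss, in the manner of Yatracos (1985). Clipping instead bounds the bias itself, which recovers part of the loss and preserves convexity.

## 4 Theoretical analysis

We give error bounds first, then asymptotic normality, and then lower bounds. Proofs are in Sections S1 and S2.

**Condition 4.1.** The bound (2.3) holds for some $\alpha\in[0,1]$, and $E|\varepsilon_-|^k\le k!\,\sigma^k$ for all integers $k\ge1$.

**Condition 4.2.** We have $\|X\|_\infty\le b_X$, and $E(X^\top v)^4\le m_4\|v\|_\Sigma^4$ for all $v$. There is $\phi>0$ such that $\|v\|_\Sigma\ge\phi\|v_S\|_2$ whenever $|S|\le s$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$.

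Condition 4.2 is the design condition of Zhang et al. (2025). Their Conditions 4.1 and 4.3 imply our Condition 4.1 with $\alpha=1$.

We call $\tau,\sigma,L,u_0,b_X,m_4,\phi$ the model constants. The tuning parameters are
$$(\lambda_q,\lambda_d,\lambda_e,\lambda_m)=(K_q,K_d,K_e,K_m)\,\ell,\qquad \Lambda=K_c\log n .$$
Here $K_q\ge20b_X$ and $K_c\ge4\sigma/\tau$, while $K_d,K_e,K_m$ exceed a threshold that depends only on $K_q$ and the model constants. In the upper bounds, $c$ and $C$ are positive constants depending only on the model and tuning constants.

**Theorem 4.1.** *Assume Conditions 4.1 and 4.2 and $r\le c$. With probability at least $1-C/p$,*
$$\|\check\theta-\theta^*\|_\Sigma\le C(r_e+r_q^{1+\alpha})\qquad\text{and}\qquad\|\check\theta\|_0\le Cs .$$

Taking $\alpha=0$ gives the rate $r$ of Corollary 4.1 in Zhang et al. (2025), with no density condition and with $n\gtrsim s\log p$. If the smallest eigenvalue of $\Sigma$ is bounded below, their $\ell_1$ rate $s\ell$ follows as well. The theorem rests on the following bound for the first step.

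**Proposition 4.1.** *Under the assumptions of Theorem 4.1, with probability at least $1-p^{-2}$,*
$$\|\hat\beta-\beta^*\|_\Sigma\le Cr_q^\alpha,\qquad\|\hat\beta-\beta^*\|_1\le Cs_q^{1/2}r_q^\alpha,\qquad ER_{\hat\beta}\le Cr_q^{1+\alpha}.$$

We next consider the convex estimators.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following hold with probability at least $1-C/p$.*

*(a) We have $\|\hat\theta-\theta^*\|_\Sigma\le C\delta_n$ and $\|\hat\theta-\theta^*\|_1\le C\delta_n^2/\ell$, where $\delta_n=r_e+r_q^{2/3+\alpha}$.*

*(b) The same bounds hold for $\hat\theta^{\rm c}$ with $\delta_n=r_e+\min\{r_q^{2/3+\alpha},\ r_q^{3(1+\alpha)/4}(\log n)^{1/4}\}$.*

For $\alpha\ge1/3$, both estimators attain the rates $r$ and $s\ell$. For inference we add the projection condition of Zhang et al. (2025).

**Condition 4.3.** We have $X_j=X_{-j}^\top\gamma^*+\omega$ with $E(\omega X_{-j})=0$, $|\omega|\le b_X$ and $\|\gamma^*\|_0\le s_0$, where $s_0\ge1$. The last inequality of Condition 4.2 also holds for $\Sigma_{-j}=E(X_{-j}X_{-j}^\top)$ and $|S|\le s_0$.

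Write $\sigma_\omega^2=E\omega^2$ and $\sigma_{\rm s}^2=E(\omega^2e^2)$.

**Theorem 4.3.** *Assume Conditions 4.1–4.3 and $\max(r,s_0\ell)\le c$. Let $\hat\beta$ be computed either on an independent subsample or, provided $r_q^{1+\alpha}\le\ell$, on the same sample as $\hat\theta$. With probability at least $1-C/p$, we have $|\hat\sigma_\omega^2-\sigma_\omega^2|\le Cs_0\ell$ and*
$$\big|\tau\hat\sigma_\omega^2(\tilde\theta_j-\theta_j^*)-E_n(\omega e)\big|\le C\Big\{r_q^{1+\alpha}+\frac{\max(s_e,s_0)\log p}{n}\Big\}. \tag{4.1}$$
*Suppose further that $\sigma_\omega$ and $\sigma_{\rm s}$ are bounded away from zero, and that $n,p\to\infty$ with*
$$s_q\log p=o(n^{\alpha/(1+\alpha)}),\qquad\max(s_e,s_0)\log p=o(n^{1/2}). \tag{4.2}$$
*Then $n^{1/2}\tau\hat\sigma_\omega^2(\tilde\theta_j-\theta_j^*)/\hat\sigma_{\rm s}\to\mathcal N(0,1)$ in distribution, with or without sample splitting.*

The case $\alpha=1$ recovers Theorem 4.3 of Zhang et al. (2025) for the same estimator, although a density need no longer exist.

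For the lower bounds, fix $\tau,\sigma,L,u_0$. Let $\mathcal P_\alpha(s_q,s_e)$ consist of the laws satisfying (2.1) and Conditions 4.1–4.3 with $j=2$, $\gamma^*=0$, $b_X=1$, $m_4=400$ and $\Sigma\succeq I/2$. Constants may now depend on $\alpha$.

**Theorem 4.4.** *Let $\alpha\in(0,1]$, $p\ge C$, $s_e\ge2$, $s\le p^{1/3}$ and $r\le1$. For every estimator $\hat t$ based on $n$ observations,*
$$\sup_{P\in\mathcal P_\alpha(s_q,s_e)}P\{\|\hat t-\theta^*\|_\Sigma\ge c(r_e+r_q^{1+\alpha})\}\ge\tfrac14,$$
$$\sup_{P\in\mathcal P_\alpha(s_q,s_e)}P\{|\hat t_2-\theta_2^*|\ge c(n^{-1/2}+r_q^{1+\alpha})\}\ge\tfrac14 .$$
*For $\alpha=0$, the same holds with $r_q^{1+\alpha}$ replaced by $r_q/\{1+\log(1/r_q)\}^{1/2}$.*

Theorem 4.1 is therefore minimax optimal for $\alpha>0$, and for $\alpha=0$ when $s_q\lesssim s_e$. For $\alpha>0$ and $\max(s_e,s_0)\log p=O(n^{1/2})$, the expansion (4.1) shows that the minimax rate for one coefficient is $n^{-1/2}+r_q^{1+\alpha}$. In particular, the order $n^{\alpha/(1+\alpha)}$ in (4.2) cannot be increased by any method, even when $X_j$ is a randomized treatment.

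It remains to explain the gap between Theorems 4.1 and 4.2 when $\alpha<1/3$. We use the statistical query (SQ) model of Feldman et al. (2017). An SQ algorithm with sample size $n$ adaptively submits functions $h(Y,X)\in[0,1]$. For each it receives an arbitrary number within $\max[1/n,\{Ph(1-Ph)/n\}^{1/2}]$ of the mean $Ph$.

**Theorem 4.5.** *Fix $\alpha\in[0,1/3)$ and $\nu\in(0,1/6)$. There are $c,n_0>0$ such that the following holds whenever $n\ge n_0$ and $n^{1/3}\le s\le\min(n,p^{1/3})$. For every randomized SQ algorithm making at most $p^{c\log n}$ queries, there are a law in $\mathcal P_\alpha(s,s)$ and valid answers for which its output satisfies*
$$\|\hat t-\theta^*\|_\Sigma\ge n^{-\nu}(s/n)^{3(1+\alpha)/8}$$
*with probability at least $1/4$.*

When $p$ is polynomial in $n$, this matches Theorem 4.2(b) up to an arbitrarily small power of $n$.

## 5 Discussion

We have treated $\tau$ as fixed and have not tracked the dependence of the constants on it. At $\alpha=0$, the bounds for one coefficient differ by the square root of a logarithm. Theorem 4.5 is unconditional within the SQ model, but it does not cover all polynomial-time algorithms. Its hard designs use the fact that Condition 4.2 controls only four moments, so the critical value $1/3$ is specific to that condition. Data-driven tuning and numerical performance are not studied here.

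## S1 Proofs of Main Results

### S1.1 Preliminaries

Hölder's inequality and Condition 4.2 give
$$E|X^\top v|\ge m_4^{-1/2}\|v\|_\Sigma. \tag{S.1}$$
The following lemmas are proved in Section S2. The first four assume Conditions 4.1 and 4.2 and $\ell\le1$.

**Lemma S1.** For $0<u\le u_0$ and every $v$, $\ ER_{\beta^*+v}\ge u\{m_4^{-1/2}\|v\|_\Sigma-\varpi(u)\}$.

**Lemma S2.** Let $f(t;Y,X)$ be 1-Lipschitz in $t$ and zero at $t=0$. For each $M>0$, with probability at least $1-p^{-2}$,
$$\sup_{\|v\|_1\le M}|(E_n-E)f(X^\top v;Y,X)|\le10b_XM\ell .$$

Call a fixed function $\xi(Y,X)$ *admissible* with constant $C_0$ if $E|\xi|^k\le k!\,C_0^k\ell^{2-k}$ for all integers $k\ge2$. By (2.2) and Jensen's inequality, $e$ and $X^\top(\beta^*-\theta^*)$ are admissible. So is $X^\top v$ when $\|v\|_\Sigma\le C$ and $\|v\|_1\le C/\ell$. Admissibility is preserved, with a larger constant, under domination and sums of boundedly many terms.

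**Lemma S3.** If $\xi$ is admissible, then with probability at least $1-2/p$,
$$\|(E_n-E)\xi X\|_\infty\le C_1\ell,\qquad|(E_n-E)\,\xi1(X^\top v>0)|\le C_1\ell\|v\|_0^{1/2}\quad\text{for all }v,$$
where $C_1$ depends only on $C_0$ and $b_X$.

**Lemma S4.** Let $\hat b$ minimize $\frac12E_n(X^\top b^*+\xi-X^\top b)^2+\lambda\|b\|_1$, where $\|b^*\|_0\le k\le s$ and $\lambda=K\ell$. Fix $B\ge0$ such that $\delta:=\lambda k^{1/2}/\phi+B\le K/(80b_Xm_4^{1/2})$. Outside an event of probability at most $p^{-2}$, the inequality
$$|E_n(\xi X^\top v)|\le\tfrac14\lambda\|v\|_1+B\|v\|_\Sigma\quad\text{for all }v \tag{S.2}$$
implies $\|\hat b-b^*\|_\Sigma\le12m_4\delta$ and $\|\hat b-b^*\|_1\le48m_4\delta^2/\lambda$. Here $\xi$ may depend on the sample.

Both lower bounds use one family of response laws. Let $c_0=\min(\tau,1-\tau)/20$. Let $G$ be continuous, odd and strictly increasing on $[-1,1]$, with $G(1)\le c_0$, and extend it continuously by constants outside that interval. Put
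$$\Gamma(q)=\int_0^qt\,dG(t),\qquad a=\{\tau-G(1)\}/2 .$$
Then $\Gamma$ is even and $0\le\Gamma(q)\le\min(|q|,1)|G(q)|$. For $|q|\le1/2$ and $|z|\le c_0$, let $\mathsf M_G(q,z)$ be the measure that equals $dG$ on $[-1,1]$ and has the three atoms
$$a+2G(q)-z\ \text{ at }-3,\qquad a-3G(q)+z\ \text{ at }-2,\qquad 1-\tau-G(1)+G(q)\ \text{ at }2 .$$
For $\alpha>0$, define $G_\alpha(t)=c_0\,\mathrm{sgn}(t)|t|^{1/\alpha}$ on $[-1,1]$.

**Lemma S5.**

(i) $\mathsf M_G(q,z)$ is a probability law with $Q_\tau=q$ and $\tau\mathcal S_\tau=-5a-\Gamma(1)+z+\Gamma(q)$.

(ii) Its density with respect to $\mathsf M_G(0,0)$ is $1+G(q)\psi_1+z\psi_2$. The functions $\psi_1,\psi_2$ do not depend on $(q,z)$ and are bounded by $1/c_0$.

(iii) If $G=wG_\alpha$ with $w\in[1/2,1]$, then $Q_{\tau+u}-Q_{\tau-u}\le20(u/c_0)^\alpha$.

These laws are supported in $[-3,2]$, so the bound in (iii) holds with $\alpha=0$ for every $G$. Multiplying $Y$ by a small constant then gives Condition 4.1 with the prescribed $\sigma$ and $L$. We leave this rescaling implicit.

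### S1.2 Proof of Theorem 4.1

Condition on a first subsample for which Proposition 4.1 holds. Then $\xi=\hat Z-\tau X^\top\theta^*$ is admissible, since $|\xi|\le|e|+|X^\top(\hat\beta-\beta^*)|$. Let $\bar R=ER_{\hat\beta}$. By (3.2) and Lemma S3, with probability at least $1-2/p$,
$$|E_n\{\xi\,\mathrm{sgn}(X^\top v)\}|\le\bar R+\lambda_d\|v\|_0^{1/2}\quad\text{for all }v .$$
In particular $\mathcal T(\theta^*)\le\bar R$. Put $d=\tau(\theta^*-\check\theta)$. Taking $v=d$ in the definition of $\mathcal T$ gives
$$\mathcal T(\check\theta)\ge E_n|X^\top d|-\bar R-2\lambda_d\|d\|_0^{1/2}.$$
Now use the optimality of $\check\theta$ and $\|d\|_0^{1/2}\le\|\check\theta\|_0^{1/2}+s_e^{1/2}$ to obtain
$$E_n|X^\top d|+\lambda_d\|\check\theta\|_0^{1/2}\le2\bar R+5\lambda_ds_e^{1/2}\le C(r_e+r_q^{1+\alpha}). \tag{S.3}$$
Hence $\|\check\theta\|_0\le Cs$.

We finish with a small-ball argument (Mendelson, 2015), assuming $\|d\|_\Sigma>0$. By the Paley–Zygmund inequality, the event $\{|X^\top d|>\|d\|_\Sigma/2\}$ has probability at least $9/(16m_4)$. Since $X_1=1$, this event is a disjoint union of two sets $\{X^\top v>0\}$ with $\|v\|_0\le Cs$. By Lemma S3 with $\xi\equiv1$, its empirical probability is at least $9/(16m_4)-Cr\ge1/(2m_4)$. Thus $E_n|X^\top d|\ge\|d\|_\Sigma/(4m_4)$, and (S.3) completes the proof. ∎

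### S1.3 Proof of Proposition 4.1

We localize by convexity, as in van de Geer (2008). Let $S$ be the support of $\beta^*$, and set
$$u=3(m_4s_q)^{1/2}\lambda_q/\phi,\qquad w=Lu^\alpha,\qquad M=9(m_4s_q)^{1/2}w/\phi .$$
Then $u\asymp r_q$, $u\le u_0$ and $\lambda_qM=3uw$. Write $\mathcal D(v)=ER_{\beta^*+v}\ge0$. Work on the event of Lemma S2 for $f(t)=\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)$.

Let $v$ lie on the segment from $0$ to $\hat\beta-\beta^*$, with $\|v\|_1\le M$. By convexity, the penalized objective at $\beta^*+v$ is at most its value at $\beta^*$. Hence
$$\mathcal D(v)+\lambda_q\|v_{S^c}\|_1\le\lambda_qM/2+\lambda_q\|v_S\|_1. \tag{S.4}$$

Suppose some such $v$ has $\|v\|_1=M$. Then $\mathcal D(v)+\frac12\lambda_q\|v_{S^c}\|_1\le\frac32\lambda_q\|v_S\|_1$. So $v$ lies in the cone of Condition 4.2, and $\mathcal D(v)\le u\|v\|_\Sigma/(2m_4^{1/2})$. Lemma S1 now gives $\|v\|_\Sigma\le2m_4^{1/2}w$. But then $M\le4s_q^{1/2}\|v\|_\Sigma/\phi\le8M/9$, a contradiction.

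Therefore $\|\hat\beta-\beta^*\|_1<M$, and (S.4) gives $ER_{\hat\beta}\le\frac32\lambda_qM=\frac92uw$. Applying Lemma S1 again, $\|\hat\beta-\beta^*\|_\Sigma\le\frac{11}2m_4^{1/2}w$. ∎

### S1.4 Proof of Theorem 4.2

Suppose $g$ is fixed and $D_g$ is admissible. Then $\xi=Z(g)-\tau X^\top\theta^*$ is admissible. By Lemma S3, (3.2) and Hölder's inequality, (S.2) holds with probability at least $1-2/p$ for $\lambda=\lambda_e$ and any $B\ge m_4^{1/4}\|R_g\|_{L_{4/3}}$. By Lemma S4 with $b^*=\tau\theta^*$, it suffices to show that $\|R_g\|_{L_{4/3}}\le C\delta_n$. The smallness requirement in that lemma then follows from $r\le c$.

**(a)** Interpolation, (3.2) and Proposition 4.1 give
$$\|R_{\hat\beta}\|_{L_{4/3}}\le(ER_{\hat\beta})^{2/3}\,\|X^\top(\hat\beta-\beta^*)\|_{L_4}^{1/3}\le Cr_q^{2/3+\alpha}. \tag{S.5}$$

**(b)** Condition on the first two subsamples, on the event that Proposition 4.1 and part (a) hold. By decreasing $c$, we may assume $\|\hat\theta-\theta^*\|_\Sigma\le1$ and $\|\hat\theta-\theta^*\|_1\le1/\ell$. Let $\bar g(X)$ be the point of the clipping interval closest to $X^\top\beta^*$, and let $N=|\bar g(X)-X^\top\beta^*|$. Then
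$$N\le\{|X^\top(\beta^*-\theta^*)|-\Lambda/2\}_++\{|X^\top(\hat\theta-\theta^*)|-\Lambda/2\}_+ . \tag{S.6}$$

The point $\hat g(X)$ lies between $X^\top\hat\beta$ and $\bar g(X)$, and is within $2\Lambda$ of $\bar g(X)$. Hence $|D_{\hat g}|\le|D_{\hat\beta}|+N$, which is admissible with a constant that does not depend on $K_e$. Moreover, $R_g$ is a convex 1-Lipschitz function of $g(X)$, and $R_{\bar g}\le N$. Therefore
$$R_{\hat g}\le\min(R_{\hat\beta},2\Lambda)+N .$$
The $L_{4/3}$ norm of the minimum is bounded both by (S.5) and by $(2\Lambda)^{1/4}(ER_{\hat\beta})^{3/4}$.

It remains to bound $N$. By (2.2), the variable $W=\tau|X^\top(\beta^*-\theta^*)|$ satisfies $E\exp\{W/(2\sigma)\}\le2$. Since $\tau\Lambda/2\ge2\sigma\log n$, we get $E(W-\tau\Lambda/2)_+^2\le16\sigma^2/n$. For the second term of (S.6), use $(x-t)_+\le x^3/t^2$ and the fourth moment bound. Together,
$$\|N\|_{L_{4/3}}\le C\big(n^{-1/2}+\|\hat\theta-\theta^*\|_\Sigma^3\big)\le C(r_e+r_q^{2+3\alpha})\le C\delta_n .\qquad∎$$

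### S1.5 Proof of Theorem 4.3

Let $\xi=\hat Z-\tau X^\top\theta^*$, so that $\xi-e=Z(\hat\beta)-Z(\beta^*)$. For each $W\in\{\omega,X_1,\dots,X_p\}$, apply Lemma S2 to $f(t)=W\{\rho_\tau(\varepsilon)-\rho_\tau(\varepsilon-t)\}/b_X$ with $M=Cs_q^{1/2}r_q^\alpha$. With Proposition 4.1, this shows that with probability at least $1-C/p$,
$$|(E_n-E)W(\xi-e)|\le Cr_q^{1+\alpha}\quad\text{for all these }W. \tag{S.7}$$
Lemma S2 is uniform in $v$, so (S.7) does not require $\hat\beta$ to be independent of the sample.

Under either sampling scheme, $\|(E_n-E)\xi X\|_\infty\le C\ell$ with a constant that does not depend on $K_e$. With splitting, this is Lemma S3. Without splitting, it follows from Lemma S3 for $e$, from (S.7), and from $r_q^{1+\alpha}\le\ell$. The proof of Theorem 4.2(a) therefore applies under both schemes.

Lemma S3 with $\xi=\omega$, and Lemma S4 for the design $X_{-j}$ with $k=s_0$ and $B=0$, give $\|\hat\gamma-\gamma^*\|_1\le Cs_0\ell$. Since $E(X_j\omega)=\sigma_\omega^2$, they also give $|\hat\sigma_\omega^2-\sigma_\omega^2|\le Cs_0\ell$.

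By the definition of $\tilde\theta_j$,
$$\tau\hat\sigma_\omega^2(\tilde\theta_j-\theta_j^*)-E_n(\omega e)=E_n\{\omega(\xi-e)\}-(\hat\gamma-\gamma^*)^\top E_n(\xi X_{-j})-\tau(\hat\theta-\theta^*)_{-j}^\top E_n(\hat\omega X_{-j}).$$
We bound the absolute values of the three terms in turn.

- The first is at most $Cr_q^{1+\alpha}+b_XER_{\hat\beta}\le Cr_q^{1+\alpha}$, by (S.7) and (3.2).
- The second is at most $Cs_0\ell(\ell+r_q^{1+\alpha})$.
- The optimality conditions for $\hat\gamma$ give $\|E_n(\hat\omega X_{-j})\|_\infty\le\lambda_m$. So the third is at most $C(r_e^2+r_q^{4/3+2\alpha})$.

This proves (4.1).

Under (4.2), the right side of (4.1) is $o(n^{-1/2})$, and $n^{1/2}E_n(\omega e)/\sigma_{\rm s}\to\mathcal N(0,1)$ by Lyapunov's theorem. The $\ell_1$ errors of $\hat\beta$, $\hat\theta$ and $\hat\gamma$ are all $o_p(n^{-1/2}/\ell)=o_p(1)$. Hence $\hat\omega-\omega$ and $\hat Z-\tau X^\top\hat\theta-e$ are $o_p(1)$ uniformly over the sample. It follows that $\hat\sigma_{\rm s}^2=E_n(\omega^2e^2)+o_p(1)=\sigma_{\rm s}^2+o_p(1)$, and Slutsky's theorem applies. ∎

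### S1.6 Proof of Theorem 4.4

Under the reference law $P_0$, let $X_2,\dots,X_p$ be independent random signs. Then $E_0(X^\top v)^4\le3\|v\|_2^4$. Suppose we condition this design on an event $A$ that is determined by $X_3,\dots,X_p$ and has $P_0(A^c)\le1/12$. By the Cauchy–Schwarz inequality, the new design has $\Sigma\succeq I/2$ and $m_4\le14$. It also has $\gamma^*=0$.

For $I\subset\{2,\dots,p\}$, write $X_I=\prod_{j\in I}X_j$. These Walsh functions are orthonormal under $P_0$. It suffices to prove each term of the lower bounds separately, in the Euclidean norm.

**Step 1 (The quantile term).** We use a sparse mixture, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). Let $c_1>0$ be small.

- If $\alpha>0$, take $\kappa=c_1r_q^\alpha$ and $G=G_\alpha$.
- If $\alpha=0$, take $\kappa=c_1\{1+\log(1/r_q)\}^{-1/2}$ and $G(t)=c_0c_1r_qt/\kappa$ on $[-1,1]$.

Put $w=(3+X_2)/4$. Under $P_0$, let $Y|X\sim\mathsf M_{wG}(0,0)$. For $S\subset\{3,\dots,p\}$ with $|S|=s_q$, define
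$$q_S=\kappa s_q^{-1/2}\sum_{j\in S}X_j,\qquad A_S=\{|q_S|\le1/2\},\qquad\bar\Gamma=E_0\{\Gamma(q_S)|A_S\}.$$
Under $P_S$, condition the design on $A_S$ and let
$$Y|X\sim\mathsf M_{wG}\big(q_S,\ w\{\bar\Gamma-\Gamma(q_S)\}\big).$$

By Lemma S5, the conditional quantile under $P_S$ is $q_S$. The conditional ES depends only on the binary variable $X_2$, and exceeds its value under $P_0$ by $w\bar\Gamma/\tau$. So $P_0$ and $P_S$ belong to $\mathcal P_\alpha(s_q,2)$, and their values of $\theta_2^*$ differ by $\bar\Gamma/(4\tau)$. The Paley–Zygmund inequality gives $P_0(|q_S|\ge\kappa/2)\ge3/16$. Hence $\bar\Gamma\ge(3/16-1/12)\Gamma(\kappa/2)$, which has the order claimed in the theorem.

Let $\mathcal L_S=dP_S/dP_0$. By Lemma S5(ii) and $\Gamma\le|G|$,
$$E_0(\mathcal L_S-1)^2\le C\{P_0(A_S^c)+E_0G(q_S)^2\}\le r_q^2/4$$
for small $c_1$. For $\alpha>0$, the last step uses Markov's inequality and $E_0|q_S|^{2/\alpha}\le C\kappa^{2/\alpha}$. For $\alpha=0$, it uses $P_0(A_S^c)\le2\exp\{-1/(8\kappa^2)\}$ and $E_0G(q_S)^2\le c_1^2r_q^2$.

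Under $P_0$, the pair $(X_2,Y)$ is independent of the other coordinates. Given this pair, $\mathcal L_S-1$ is a symmetric function of $(X_j)_{j\in S}$. It has mean zero, by the oddness of $G$ and the choice of $\bar\Gamma$. So it equals $\sum_{\emptyset\ne I\subset S}b_{|I|}X_I$, with coefficients that do not depend on $S$.

Let $J=|S\cap S'|$. Since $\binom Ji\le(J/s_q)\binom{s_q}i$ for $i\ge1$,
$$0\le E_0(\mathcal L_S-1)(\mathcal L_{S'}-1)=E_0\sum_{i\ge1}\binom Jib_i^2\le\frac{J}{s_q}\cdot\frac{r_q^2}4=\frac{J\log p}{4n}.$$
This is an instance of the inequality of Dembo, Kagan and Shepp (2001).

Let $\bar P$ be the uniform mixture of the laws $P_S^{\otimes n}$. For independent uniform $S,S'$ we have $E\binom Ji\le\binom{s_q}i\{s_q/(p-2)\}^i$. Therefore, for large $p$,
$$1+\chi^2(\bar P,P_0^{\otimes n})\le Ep^{J/4}\le\exp\{s_q^2p^{1/4}/(p-2)\}\le5/4 .$$
Le Cam's method gives the quantile term in both bounds.

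**Step 2 (The remaining terms).** Keep the same $G$. Condition the design on $|X^\top v|\le c_0$, and let $Y|X\sim\mathsf M_G(0,X^\top v)$. Then $\beta^*=0$, and $\tau\theta^*$ equals $v$ plus a fixed intercept. For small $\|v\|_2$, Chebyshev's inequality and Lemma S5(ii) bound the $\chi^2$ divergence from the law with $v=0$ by $C\|v\|_2^2$. The same bound then holds for the Kullback–Leibler divergence.

The choice $X^\top v=c_1n^{-1/2}X_2$ needs no conditioning and gives the term $n^{-1/2}$ by Le Cam's method.

By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are $\exp(cs_e\log p)$ vectors supported in $\{3,\dots,p\}$ with $s_e-1$ nonzero entries, norm $c_1r_e$, and mutual distances at least $c_1r_e/2$. For small $c_1$, Fano's inequality gives the term $r_e$. ∎

### S1.7 Proof of Theorem 4.5

The classes $\mathcal P_\alpha$ decrease in $\alpha$, so the case $(0,\nu)$ follows from the case $(\nu,\nu/2)$. Assume $\alpha>0$ and take $G=G_\alpha$. Under $P_0$, let $X_2,\dots,X_p$ be independent signs, independent of $Y\sim\mathsf M_G(0,0)$.

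We hide a rare subpopulation that carries the bias, and cancel its low-order moments. Moment matching in hidden directions was used for robust estimation by Diakonikolas, Kane and Stewart (2017).

**Step 1 (Construction).** Put
$$m=s-1,\quad\zeta=n^{-\nu}(m/n)^{1/2},\quad\pi=\zeta^{1+\alpha},\quad\mu=\pi^{-1/4}m^{-1/2},\quad\mu'=\zeta^{-\alpha}m^{-1/2}.$$
Since $\alpha<1/3$, we have $\mu'\le\mu$. Also $\mu^{-4}\ge\zeta^{4/3}m^2\gtrsim n^{2/9-4\nu/3}$, so $\mu\to0$. Finally, $s\ge n^{1/3}$ gives
$$\pi\mu'=\zeta m^{-1/2}=n^{-1/2-\nu},\qquad\pi\mu^2=\pi^{1/2}/m\le2n^{-(1+\nu)/2}. \tag{S.8}$$

Let $S,T\subset\{3,\dots,p\}$ be disjoint sets of size $m$. Let a latent pair $(U,V)$ take the values $(1,1),(1,-1),(-1,0),(0,0)$ with probabilities $\pi/4,\pi/4,\pi/2,1-\pi$. Given $(U,V)$, let $X_2,\dots,X_p$ be independent signs with mean $\mu U$ on $S$, mean $\mu'V$ on $T$, and mean zero elsewhere. In Steps 1 and 2, $E$ refers to this mixture.

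Define $q=(4m\mu')^{-1}\sum_{j\in T}X_j$. Given $(U,V)$, it has mean $V/4$ and is sub-Gaussian with variance proxy $\zeta^{2\alpha}/16$. Writing $\Gamma_i=E\{\Gamma(q)\mid|V|=i\}$, we obtain
$$E\{G(q)^2|V=0\}\le C\zeta^2,\qquad\Gamma_0\le C\pi,\qquad\Gamma_1\to\Gamma(1/4)>0 . \tag{S.9}$$
Set
$$\eta=\frac{\mu\pi(\Gamma_1-\Gamma_0)}{2\{1+(m-1)\pi\mu^2\}}\asymp\mu\pi,\qquad H=E\Gamma(q)+\eta\sum_{j\in S}X_j,\qquad z=H-\Gamma(q).$$
For $j\in S$ we have $EX_j=0$, $E\{\Gamma(q)X_j\}=\mu\pi(\Gamma_1-\Gamma_0)/2$ and $E(X_j\sum_{i\in S}X_i)=1+(m-1)\pi\mu^2$. Hence
$$Ez=0,\qquad E(zX_j)=0\quad(j\in S). \tag{S.10}$$

Given $(U,V)$, the variable $H$ has mean $O(\pi^{1/2})$ and variance proxy $m\eta^2\asymp\pi^{3/2}$. Since $\zeta\le n^{-\nu}$, the event $A=\{|q|\le1/2,\ |H|\le c_0/2\}$ has probability $1-o(n^{-2})$. Under $P_{S,T}$, draw $X$ from the mixture conditioned on $A$, and let $Y|X\sim\mathsf M_G(q,z)$.

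By Lemma S5, the conditional quantile is $q$, and the conditional ES exceeds its value under $P_0$ by $H/\tau$. Both are $s$-sparse linear functions of $X$. The ES coefficient vectors of $P_{S,T}$ and $P_0$ are at a Euclidean distance $d_n\ge\eta m^{1/2}\ge c\pi^{3/4}$, which does not depend on $(S,T)$.

To check the design, write
$$X^\top v=v_1+\mu U\sum_{j\in S}v_j+\mu'V\sum_{j\in T}v_j+W,$$
where $W$ is a sum of conditionally independent centered terms. The four summands have $L_4$ norms at most $|v_1|$, $\|v_S\|_2$, $\|v_T\|_2$ and $\sqrt2\|v\|_2$. The third bound uses $\mu'\le\mu$. Thus $E(X^\top v)^4\le98\|v\|_2^4$, while $E(X^\top v)^2\ge(1-\mu^2)\|v\|_2^2$. After conditioning on $A$, we have $\Sigma\succeq I/2$ and $m_4\le400$ for large $n$, and $X_2$ is still an independent sign. Hence $P_{S,T}\in\mathcal P_\alpha(s,s)$.

**Step 2 (Walsh coefficients).** By Lemma S5(ii), the likelihood ratio $\mathcal L_{S,T}=dP_{S,T}/dP_0$ satisfies
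$$\mathcal L_{S,T}-1=f_0(X)+f_1(X)\psi_1(Y)+f_2(X)\psi_2(Y),$$
where each $f_l$ depends only on the coordinates in $S\cup T$. For $I\subset S\cup T$, the three coefficients $E_0(f_lX_I)$ are
$$E(X_I|A)-1(I=\emptyset),\qquad E\{G(q)X_I|A\},\qquad E(zX_I|A).$$
We claim that each is at most $C(1+|I|)^{1/2}n^{-(1+\nu)/2}$ in absolute value. By the Cauchy–Schwarz inequality, removing the conditioning changes each by $o(1/n)$. We may therefore work with unconditional means.

*Case 1: $k=|I\cap T|\ge1$.* Conditional independence gives $|EX_I|+|E(HX_I)|\le C\pi\mu'$. Now let $F\in\{G,\Gamma\}$, and choose $\lfloor m/k\rfloor$ disjoint $k$-subsets of $T$. Given $V$, their Walsh functions are independent and have a common variance at most one. By symmetry, each has the same covariance with $F(q)$. Bessel's inequality gives
$$|E\{F(q)X_{I\cap T}|V\}|\le c_0\mu'|V|+(2k/m)^{1/2}\,[E\{F(q)^2|V\}]^{1/2}.$$
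Using conditional independence again, together with (S.9) and $\pi\le\zeta$, we get $|E\{F(q)X_I\}|\le C\{\pi\mu'+(k/m)^{1/2}\zeta\}$. The claim follows from (S.8).

*Case 2: $I\subset S$.* Changing the signs of $V$ and of the coordinates in $T$ preserves the mixture, so $E\{G(q)X_I\}=0$. If $|I|\le1$, the other two coefficients vanish, by $EU=0$ and (S.10). If $i=|I|\ge2$, both vanish conditionally on $U=0$, because $H$ has degree one. Conditionally on $U=\pm1$, both are at most
$$C\mu^i+\eta(m\mu^{i+1}+i\mu^{i-1})\le C\mu^2$$
in absolute value. So both are $O(\pi\mu^2)$, and (S.8) proves the claim.

Let $t=(S,T)$, $t'=(S',T')$ and $J=|(S\cup T)\cap(S'\cup T')|$. Only the $2^J$ subsets of this intersection contribute to inner products of the $f_l$. Since $Y$ is independent of $X$ under $P_0$,
$$\chi(t,t'):=|E_0(\mathcal L_t-1)(\mathcal L_{t'}-1)|\le C\,4^Jn^{-1-\nu}. \tag{S.11}$$

**Step 3 (Queries).** We follow the average correlation argument of Feldman et al. (2017). Let $\Pi$ be the uniform law on pairs $t$, and put $J_0=\lfloor(\nu/2)\log_4n\rfloor$. For independent $t,t'\sim\Pi$, the probability that $J\ge i$ is at most $\{4s^2/(p-2)\}^i$. For large $n$ we have $16s^2/(p-2)\le p^{-1/4}$. Hence the mean of $4^J1(J>J_0)$ is at most $p^{-J_0/4}$.

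Fix a query $h$. Let $\mathcal B$ be the set of $t$ for which $P_0h$ is not a valid answer under $P_t$. If $\mathrm{var}_0(h)=0$, then $\mathcal B$ is empty. Otherwise, for $t\in\mathcal B$,
$$\mathrm{var}_0(h)\le P_0h(1-P_0h)\le P_th(1-P_th)+|P_th-P_0h|\le2n(P_th-P_0h)^2 .$$
Write $P_th-P_0h=E_0\{(h-P_0h)(\mathcal L_t-1)\}$, multiply by its sign, and integrate over $\mathcal B$. The Cauchy–Schwarz inequality and (S.11) then give
$$\frac{\Pi(\mathcal B)^2}{2n}\le\iint_{\mathcal B\times\mathcal B}\chi\,d\Pi\,d\Pi\le Cn^{-1-\nu/2}\{\Pi(\mathcal B)^2+p^{-J_0/4}\}.$$
For large $n$, this forces $\Pi(\mathcal B)\le p^{-J_0/8}$.

Let the oracle return $P_0h$ whenever that answer is valid. Consider an algorithm making at most $p^{J_0/8}/4$ queries. By a union bound, it has the same output under $P_t$ as under $P_0$ with probability at least $3/4$ over $t\sim\Pi$ and its own randomness.

If its error under $P_0$ is at least $d_n/2$ with probability at least $1/2$, take $P_0$. Otherwise, its error under some $P_t$ is at least $d_n/2$ with probability at least $1/4$. Finally, $\Sigma\succeq I/2$ and $d_n\ge c\zeta^{3(1+\alpha)/4}$ with $3(1+\alpha)/4<1$. This gives the stated bound for large $n$. ∎

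## S2 Proofs of Technical Lemmas

### S2.1 Proof of Lemma S1

Let $q_\pm=Q_{\tau\pm u}(\varepsilon|X)$, so that $q_-\le0\le q_+$. The integrand in (3.2) is nonnegative for $t\ge0$ and at least $u$ for $t\ge q_+$. It is nonpositive for $t<0$ and at most $-u$ for $t<q_-$. Hence $R_{\beta^*+v}\ge u\{|X^\top v|-(q_+-q_-)\}$. Take expectations and use (S.1). ∎

### S2.2 Proof of Lemma S2

By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the mean of the supremum is at most $4M\,E\|E_n(\epsilon X)\|_\infty$, where the $\epsilon$ are independent signs. This is at most $4Mb_X\{2\log(2p)/n\}^{1/2}\le8b_XM\ell$.

Changing one observation changes the supremum by at most $2b_XM/n$. By McDiarmid's inequality, it exceeds its mean by $2b_XM\ell$ with probability at most $p^{-2}$. ∎

### S2.3 Proof of Lemma S3

Let $\Delta=\sup_{f\in\mathcal F}|(E_n-E)f|$ for a class $\mathcal F$ with envelope $b_X|\xi|$, and put $C_2=b_XC_0$. The Doob martingale differences $d_i$ of $n\Delta$ satisfy $|d_i|\le b_X(|\xi_i|+E|\xi|)$. Their conditional absolute moments are therefore at most $k!(2C_2)^k\ell^{2-k}$. For $\lambda=\ell/(4C_2)$, the conditional mean of $\exp(\lambda d_i)$ is then at most $1+\ell^2/2$. Chernoff's bound gives
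$$P(\Delta>E\Delta+10C_2\ell)\le p^{-2}.$$

For each of the $p$ singletons $\{\xi X_j\}$, we have $E\Delta\le Cn^{-1/2}$.

For $1\le k\le p$, the sets $\{x:x^\top v>0\}$ with $\|v\|_0\le k$ form a union of at most $p^k$ classes of VC dimension $k$. By Sauer's lemma, this union has VC dimension $O(k\log p)$. The uniform entropy bound (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives $E\Delta\le C(E\xi^2)^{1/2}k^{1/2}\ell$ for the corresponding functions $\xi1(X^\top v>0)$. A union bound over these $2p$ classes completes the proof. ∎

### S2.4 Proof of Lemma S4

Let $d=\hat b-b^*$, and let $S$ be the support of $b^*$. The optimality conditions and (S.2) give
$$E_n(X^\top d)^2+\tfrac34\lambda\|d_{S^c}\|_1\le\tfrac54\lambda\|d_S\|_1+B\|d\|_\Sigma .$$
If $\|d_{S^c}\|_1\le3\|d_S\|_1$, then $\|d_S\|_1\le k^{1/2}\|d\|_\Sigma/\phi$. Otherwise the display gives $\lambda\|d_S\|_1\le B\|d\|_\Sigma$. In both cases $\lambda\|d_S\|_1\le\delta\|d\|_\Sigma$, and so
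$$E_n(X^\top d)^2+\tfrac34\lambda\|d\|_1\le3\delta\|d\|_\Sigma . \tag{S.12}$$
In particular, $\|d\|_1\le M\|d\|_\Sigma$ with $M=4\delta/\lambda$.

Apply Lemma S2 with this $M$ and $f(t)=|t|$. Since $10b_XM\ell\le m_4^{-1/2}/2$, inequality (S.1) gives $E_n|X^\top d|\ge m_4^{-1/2}\|d\|_\Sigma/2$. Hence $E_n(X^\top d)^2\ge\|d\|_\Sigma^2/(4m_4)$, and both bounds follow from (S.12). ∎

### S2.5 Proof of Lemma S5

Since $a\ge9c_0$, all three atoms are positive, and the total mass is one. On $[-1,1]$ the distribution function is $\tau+G(t)-G(q)$, so $Q_\tau=q$. Moreover,
$$\tau\mathcal S_\tau=-3\{a+2G(q)-z\}-2\{a-3G(q)+z\}+\int_{-1}^qt\,dG(t),$$
which gives (i).

For (ii), let $\psi_1$ and $\psi_2$ vanish on $[-1,1]$. At the points $(-3,-2,2)$, let $\psi_1$ take the values $(2/a,\,-3/a,\,1/\{1-\tau-G(1)\})$, and let $\psi_2$ take the values $(-1/a,\,1/a,\,0)$.

For (iii), the function $wG_\alpha$ increases by at least $c_0(t/2)^{1/\alpha}$ over any subinterval of $[-1,1]$ of length $t$. Take $t=2(u/c_0)^\alpha$. If $t<1/2$, the spread is at most $2t$. Otherwise it is at most $5\le10t$. ∎
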